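# Adjacency Labels for Neighborhood Trees: Nearly Tight Bounds for Time-Dependent Travel, and o(log² n) Bits for Fixed Lengths

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies how many bits must be stored at each demand point of a tree network so that any two demand points can tell, from their own bits alone, whether one supply center could serve them both. For time-dependent travel we determine the answer up to a factor of $\log\log n$. For fixed arc lengths we show that asymptotically fewer bits suffice than are needed to compute distances.

Let $T=T(N,A)$ be a finite tree. Every ordered pair $x,y$ of adjacent nodes has a nondecreasing function $f_{xy}:\mathbb R\to\mathbb R$ with $f_{xy}(t)>t$. A vehicle leaving $x$ at time $t$ reaches $y$ at time $f_{xy}(t)$. For arbitrary nodes $x,y$, let $F_{xy}$ be the composition of these functions along the path from $x$ to $y$, and put $d(x,y)=F_{xy}(0)$. The network is *static* if each arc takes a constant time, the same in both directions. In that case $d$ is the usual distance.

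A set $S\subseteq N$ of supply points is given. For a node $p$ and a radius $r$, let $S(p,r)=\{s\in S: d(s,p)\le r\}$, which we assume is nonempty. The *neighborhood tree* $T(p,r)$ is the smallest subtree containing $p$ and $S(p,r)$. A *neighborhood graph* is the intersection graph of $n$ such trees. No bound is placed on the size of $T$.

Chandrasekaran and Tamir [5] introduced the static neighborhood graphs and solved the $p$-center problem by covering them with cliques. These graphs include the intersection graphs of balls in a tree, now known as leaf powers [4].

An *$\ell$-bit labeling scheme* for a class of graphs gives each vertex of each $n$-vertex member a string of $\ell$ bits. A decoder, which depends only on the class and on $n$, must determine adjacency from two strings. In a *randomized* scheme the strings are random, and each pair must be decoded correctly with probability at least $2/3$. Logarithms are to base 2.

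A class with deterministic $O(\log n)$-bit labels has $2^{O(n\log n)}$ members on $n$ vertices. Kannan, Naor and Rudich [12] asked whether the converse holds for hereditary classes, and this became the implicit graph conjecture [14]. Hatami and Hatami [10] refuted it, and Bonnet et al. [3] refuted it for monotone classes. Both papers build their classes from randomly selected graphs.

For static trees, labels of $O(\log^2 n)$ bits follow from the separator method of distance labeling [13]. That order is necessary if exact distances are required [7, 8].

We prove the following.

**I.** *Neighborhood graphs with time-dependent travel form a hereditary class with $2^{O(n\log n)}$ members on $n$ vertices. They have labels of $O(\log^2 n)$ bits, and every labeling scheme for them, even a randomized one, needs $\Omega(\log^2 n/\log\log n)$ bits. The same statements hold for the graphs of mim-width at most one.*

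**II.** *Static neighborhood graphs, and in particular leaf powers, have deterministic labels of $O(\log^2 n/\log\log n)$ bits, for arbitrary real lengths and radii.*

The graphs of mim-width at most one are a standard class, containing the interval graphs, the permutation graphs and the leaf powers [2, 11]. By I, the implicit graph conjecture fails for this explicitly defined class, and even for its chordal members. The optimal label length is $(\log n)^{2-o(1)}$.

A factor of $\log\log n$ remains between the two bounds in I. Also, the lower bound uses time-dependent arcs, so it does not show that II is optimal.

Section 2 establishes the structure of neighborhood graphs and derives the count and the upper bound in I. Section 3 constructs a family of networks, and Section 4 proves the lower bound for it. Section 5 treats the static case. Section 6 applies the static result to the separation of mutually obnoxious facilities, on trees and on networks of bounded tree-width.

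## 2. Cuts in Neighborhood Graphs

We begin with an exchange property. Together with Lemma 2.2, it carries the argument of [5, Theorem 2.6] over to time-dependent travel.

**Lemma 2.1.** Let $z$ be a node on the path from $s'\in S(p,r)$ to $p$. If $s\in S$ and $d(s,z)\le d(s',z)$, then $s\in S(p,r)$.

*Proof.* Let $y$ be the node common to the three paths joining $s$, $z$ and $p$. Then $d(s,y)\le d(s,z)\le F_{zy}(d(s,z))$. By monotonicity,
$$d(s,p)=F_{yp}(d(s,y))\le F_{zp}(d(s,z))\le F_{zp}(d(s',z))=d(s',p)\le r. \qquad\blacksquare$$

**Lemma 2.2.** The trees $T(p,r)$ and $T(p',r')$ meet if and only if $S(p,r)\cap S(p',r')\ne\emptyset$.

*Proof.* A common node $z$ lies on the path from some $s\in S(p,r)$ to $p$, and on the path from some $s'\in S(p',r')$ to $p'$. By Lemma 2.1, whichever of $s,s'$ reaches $z$ first belongs to both sets. The converse is immediate. ∎

**Definition 2.1.** A partition $(X,Y)$ of the vertices of a graph is a *chain cut* if, whenever $uv$ and $u'v'$ are edges with $u,u'\in X$ and $v,v'\in Y$, at least one of $uv'$ and $u'v$ is an edge. Equivalently, on each side the neighborhoods across the cut are nested. A graph has *mim-width at most one* if its vertices are the leaves of a tree of maximum degree at most three in which every arc defines a chain cut.

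This property is inherited by induced subgraphs. For leaf powers the next theorem is due to Jaffke et al. [11].

**Theorem 2.3.** Every neighborhood graph has mim-width at most one.

*Proof.* Let vertex $v$ correspond to $T(p_v,r_v)$. Attach a new leaf for $v$ at $p_v$. Split the nodes of degree greater than three into nodes of degree three, and keep the smallest subtree containing the new leaves.

Let $(X,Y)$ be the cut defined by an arc of this tree. Let $z$ be the node of $T$ from which an end of that arc arose. Then $z$ is on the path between $p_u$ and $p_v$ for all $u\in X$ and $v\in Y$.

Take edges $uv$ and $u'v'$ across the cut, witnessed as in Lemma 2.2 by supply points $s$ and $s'$. Assume that $d(s,z)\le d(s',z)$. The node $z$ lies on the path from $s'$ to $p_{u'}$ or on the path from $s'$ to $p_{v'}$. In the first case Lemma 2.1 shows that $s$ serves $u'$, so $u'v$ is an edge. In the second case $uv'$ is an edge. ∎

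**Theorem 2.4.** There are at most $2^n(n!)^3$ graphs of mim-width at most one on a given set of $n$ vertices. They have deterministic labels of $O(\log^2 n)$ bits.

*Proof.* Make the tree of Definition 2.1 a rooted binary tree. There are at most $2^n n!$ such trees on the given leaves. Let $V_y$ be the set of leaves below a node $y$.

Working upwards, we order each $V_y$ so that the neighborhoods outside $V_y$ increase. The orders of the two children are already sorted with respect to these neighborhoods, so the order of $V_y$ can be obtained by merging them. If the children have $n_1$ and $n_2$ leaves, there are $\binom{n_1+n_2}{n_1}$ possible merges.

The adjacency matrix between the two children is monotone in its rows and in its columns. It therefore also has at most $\binom{n_1+n_2}{n_1}$ possible values. The product of these binomial coefficients over all internal nodes is $n!$, which gives the count.

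For the labels, choose an arc whose cut $(X,Y)$ has at most $2n/3$ vertices on each side. Every vertex records its side. A vertex of $X$ records its number of neighbors in $Y$. A vertex of $Y$ records its position when $Y$ is listed by decreasing neighborhoods in $X$. A pair across the cut is adjacent exactly when the position is at most the number.

Now repeat on the subgraphs induced by $X$ and $Y$. There are $O(\log n)$ rounds, each using $O(\log n)$ bits. ∎

## 3. A Family of Time-Dependent Networks

The vertices of our graphs will be indexed by integers, and each integer plays three roles. Its residues modulo powers of 2 give its place in the tree. Its magnitude gives a time. Its residues modulo powers of an odd number $q$ will be used in Section 4 to form groups of vertices. Coprime moduli make every group evenly spread, as they do in Halton's point sets [9].

Fix positive integers $h$ and $K$, and put
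$$q=4K+1,\qquad Q=q^K,\qquad W=2^{h+1}Q,\qquad M=hW .$$
Consider the binary tree with nodes $(i,x)$, where $0\le i\le h$ and $0\le x<2^i$. The children of $(i,x)$ are $(i+1,x)$ and $(i+1,x+2^i)$. The *leaf of* an integer $a$ is $(h,\,a \bmod 2^h)$.

A member of the family is specified by signs
$$\varepsilon(i,x,k,j)\in\{-1,+1\},\qquad 0\le i<h,\quad 0\le x<2^i,\quad 0\le k<K,\quad 0\le j<M .$$

**Definition 3.1.** Let $0\le i<h$. An integer $a$ with $0\le a<M$ is *regular at level $i$* if $a=x+2^{i+1}\alpha$, where $0\le x<2^i$ and $\alpha$ is an integer whose $K$ lowest base-$q$ digits all lie in $\{1,\dots,q-2\}$. For such $a$ write
$$\varepsilon_k(i,a)=\varepsilon\bigl(i,x,k,\lfloor \alpha/q^{k+1}\rfloor\bigr)\qquad(0\le k<K),$$
$$b_k(i,a)=a+(h-i)W+2^iQ+2^{i+1}\sum_{j=k}^{K-1}\varepsilon_j(i,a)\,q^j\qquad(0\le k\le K). \tag{3.1}$$

Since $Q$ divides $M/2^{i+1}$, the number of integers regular at level $i$ is
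$$\frac M2\Bigl(1-\frac2q\Bigr)^K\ \ge\ \frac M4. \tag{3.2}$$
The sum in (3.1) has absolute value less than $Q/2$. Hence
$$0<b_k(i,a)-a-(h-i)W<W/2, \tag{3.3}$$
and in particular $0\le b_k(i,a)<3M$.

**Lemma 3.1.** For fixed $i$ and $x$, the map $a\mapsto b_0(i,a)$ is strictly increasing on the regular integers $a=x+2^{i+1}\alpha$.

*Proof.* It suffices to consider the map $\alpha\mapsto\alpha+\sum_k\varepsilon_k(i,a)q^k$. It changes each of the $K$ lowest digits by $\pm1$, and regularity excludes carries. The change in a digit depends only on the more significant digits of $\alpha$.

Two values of $\alpha$ therefore receive the same changes down to and including the most significant digit in which they differ. Their order is preserved. ∎

Extend this map to an increasing bijection $\varphi_{(i,x)}$ of $\mathbb R$. Interpolate linearly between consecutive regular integers, and use slope one outside their range. By (3.3),
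$$(h-i)W<\varphi_{(i,x)}(t)-t<(h-i)W+W/2\qquad\text{for all }t.$$
At the leaves let $\varphi_{(h,x)}$ be the identity. Put $\psi_{(i,x)}=\varphi_{(i,x)}+i+1$. If $z$ is the parent of $y$, then $\psi_z-\psi_y>W/2-1>0$ everywhere.

The network is built as follows. All demand points have the same radius $r=3M+h+1$.

1. The arc from a node $y$ up to its parent $z$ has $f_{yz}=\psi_z\circ\psi_y^{-1}$. This function is increasing and satisfies $f_{yz}(t)>t$. Travel down an arc of the binary tree takes time 1.
2. For $0\le a<M$, a supply point $s_a$ is attached to the leaf of $a$ by an arc of constant time $a+h+1$. There are no other supply points.
3. For $0\le a<M$, a demand point $u_a$ is attached to $s_a$ by an arc of constant time $r$.
4. For $0\le b<3M$, a demand point $v_b$ is attached to the leaf of $b$ by an arc of constant time $3M-b$.

A vehicle leaving $s_a$ at time 0 reaches each ancestor $y$ of the leaf of $a$, including that leaf, at time $\psi_y(a)$. So if $y$ is the lowest common ancestor of the leaves of $a$ and $b$, then
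$$d(s_a,v_b)=r+\varphi_y(a)-b. \tag{3.4}$$

Taking $a=b\bmod 2^h$ shows that $S(v_b,r)\neq\emptyset$. Also $S(u_a,r)=\{s_a\}$. Thus the demand points define a neighborhood graph $G_\varepsilon$ with $4M$ vertices.

**Lemma 3.2.** Let $a$ be regular at level $i$, let $0\le k<K$, and let $b=b_{k+1}(i,a)$. Then $b\equiv a \pmod{q^{k+1}}$. Moreover, $u_a$ and $v_b$ are adjacent in $G_\varepsilon$ if and only if $\varepsilon_k(i,a)=-1$.

*Proof.* By (3.1), $b-a$ is divisible by $q^{k+1}$. It is also an odd multiple of $2^i$, because $Q$ is odd. Hence the lowest common ancestor of the two leaves is $y=(i,\,a\bmod 2^i)$.

By Lemma 2.2 and (3.4), the vertices are adjacent exactly when $\varphi_y(a)-b\le 0$. Now
$$\varphi_y(a)-b=2^{i+1}\sum_{j=0}^{k}\varepsilon_j(i,a)q^j ,$$
and this has the sign of $\varepsilon_k(i,a)$. ∎

**Lemma 3.3.** Fix $k$ and a residue $c$ modulo $q^{k+1}$. As $(i,a)$ ranges over the pairs with $a$ regular at level $i$ and $a\equiv c \pmod{q^{k+1}}$, the signs $\varepsilon_k(i,a)$ are distinct entries of the array $\varepsilon$.

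*Proof.* Two pairs using the same entry have the same $i$ and $x$, and they satisfy $|\alpha-\alpha'|<q^{k+1}$. But $q^{k+1}$ divides $a-a'=2^{i+1}(\alpha-\alpha')$, and $q$ is odd. Hence $\alpha=\alpha'$. ∎

## 4. The Lower Bound

Lemmas 3.2 and 3.3 show that the labels in an average residue class reveal $\Omega(h)$ signs per vertex. Counting what a small set of messages reveals is the method of Babai et al. [1]. Used once, it gives only $\ell=\Omega(h)$.

We use it $K$ times. After each use we condition on the signs just revealed and merge residue classes. This alternation is an entropy form of the pairing argument of Gavoille et al. [8].

Below, $H$ denotes Shannon entropy and $I$ denotes mutual information. Put $\gamma=1-H_2(1/3)>0$, where $H_2$ is the binary entropy function.

**Theorem 4.1.** A randomized $\ell$-bit labeling scheme for the graphs $G_\varepsilon$ has $\ell\ge\gamma hK/16$.

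*Proof.* Choose the signs independently and uniformly, and then label $G_\varepsilon$ by the scheme. Let $E_k$ be the collection of signs whose third index is at least $k$. Thus $E_K$ is empty.

For a residue $c$ modulo $q^k$, let $L_{k,c}$ be the list, in a fixed order, of the labels of all $u_a$ and $v_b$ with $a\equiv b\equiv c\pmod{q^k}$. Define
$$\Phi_k=\sum_{c \bmod q^k}H(L_{k,c}\mid E_k),\qquad 0\le k\le K.$$
Then $\Phi_K\le 4M\ell$ and $\Phi_0\ge0$.

Let $k<K$. A class modulo $q^k$ is a union of classes modulo $q^{k+1}$, and $E_k$ includes $E_{k+1}$. Subadditivity of entropy therefore gives
$$\Phi_k\le\sum_{c \bmod q^{k+1}}H(L_{k+1,c}\mid E_k)=\Phi_{k+1}-\sum_{c \bmod q^{k+1}}I(L_{k+1,c};E_k\mid E_{k+1}). \tag{4.1}$$

Fix $c$, and let $m_c$ be the number of pairs $(i,a)$ in Lemma 3.3. Their signs $\varepsilon_k(i,a)$ belong to $E_k$. By that lemma they are independent and uniform given $E_{k+1}$.

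For each such pair, $E_{k+1}$ determines $b=b_{k+1}(i,a)$. By Lemma 3.2, the labels of both $u_a$ and $v_b$ occur in $L_{k+1,c}$. Applied to these two labels, the decoder gives $\varepsilon_k(i,a)$ with probability at least $2/3$. By Fano's inequality,
$$H\bigl(\varepsilon_k(i,a)\mid L_{k+1,c},E_{k+1}\bigr)\le 1-\gamma .$$

So the $m_c$ signs have joint entropy $m_c$ given $E_{k+1}$, and at most $(1-\gamma)m_c$ when $L_{k+1,c}$ is given as well. Therefore
$$I(L_{k+1,c};E_k\mid E_{k+1})\ge\gamma m_c .$$

By (3.2), $\sum_c m_c\ge hM/4$. Hence (4.1) yields $\Phi_k\le\Phi_{k+1}-\gamma hM/4$. Summing over $k$ gives $4M\ell\ge\gamma hKM/4$. ∎

**Theorem 4.2.** Every labeling scheme for time-dependent neighborhood graphs, deterministic or randomized, needs $\Omega(\log^2 n/\log\log n)$ bits. This holds even when all radii are equal. The same bound holds for chordal graphs of mim-width at most one.

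*Proof.* Take $h=\lfloor(\log n)/3\rfloor$ and $K=\lfloor\log n/(3\log\log n)\rfloor$. For large $n$ we have $q\le\log n$. Thus $Q\le n^{1/3}$ and $4M=h2^{h+3}Q\le n$.

Repeat one neighborhood tree until there are exactly $n$ vertices, and apply Theorem 4.1. The resulting graphs are chordal, being intersection graphs of subtrees of a tree. They have mim-width at most one by Theorem 2.3. ∎

Theorems 2.3, 2.4 and 4.2 prove statement I.

**Remark.** Labeling schemes correspond to induced-universal graphs [12]. Consequently, the smallest graph that contains every $n$-vertex graph of mim-width at most one as an induced subgraph has $2^{(\log n)^{2-o(1)}}$ vertices.

## 5. The Special Case of Fixed Arc Lengths

The scheme of Theorem 2.4 spends about $\log n$ bits on each cut. In a static network, the tests belonging to different cuts compare the same numbers after different translations. We show that $(\log n)^{\Omega(1)}$ translations can usually be handled for the price of one. The expansion of the vector $t$ in the next proof is that of Frank and Tardos [6].

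**Lemma 5.1.** Let $Z$ be a set of at most $m$ reals and let $t\in\mathbb R^B$, where $m,B\ge2$. The elements of $Z$ can be given random codes with the following properties.

(a) The codes of $z$ and $z'$, together with an index $j$, always determine the sign of $z-z'-t_j$, by a rule depending only on $m$ and $B$.

(b) Every code has $O(B\log m+B^5)$ bits. For each $z$, with probability at least $1-2^{-B^2}$, its code has only $O(\log m+B^5)$ bits.

*Proof.* Put $R=4B\,2^{B^2}$ and $\Lambda=R^{B+1}$.

We first expand $t$. Let $t^1=t$. If $t^i\ne0$, let $\mu=\|t^i\|_\infty$. By Dirichlet's theorem on simultaneous approximation, there are an integer $1\le g\le R^B$ and an integer vector $y^i$ with $\|g t^i/\mu-y^i\|_\infty<1/R$. Put $\lambda_i=\mu/g$ and $t^{i+1}=t^i-\lambda_iy^i$. Then
$$\|y^i\|_\infty\le R^B,\qquad \|t^{i+1}\|_\infty<\lambda_i/R. \tag{5.1}$$
Every coordinate of $t^i$ equal to $0$ or $\pm\mu$ is zero in $t^{i+1}$. Hence $t^{\sigma+1}=0$ for some $\sigma\le B$.

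Next we expand the elements of $Z$. Choose independent shifts $\xi_i$, uniform in $[0,\Lambda\lambda_i)$. For $z\in Z$ put $z^1=z$, and for $i=1,\dots,\sigma$ write
$$z^i+\xi_i=\lambda_i\bigl(\Lambda c_i(z)+e_i(z)\bigr)+z^{i+1},$$
where $c_i(z)$ and $e_i(z)$ are integers, $0\le e_i(z)<\Lambda$, and $0\le z^{i+1}<\lambda_i$.

Call $z$ *ordinary* if, for every $i$,
$$R^B\le e_i(z)<\Lambda-R^B\qquad\text{and}\qquad \frac1R\le \frac{z^{i+1}}{\lambda_i}\le1-\frac1R. \tag{5.2}$$
Both $e_i(z)$ and $z^{i+1}$ are uniform in their ranges. So $z$ fails to be ordinary with probability at most $4B/R=2^{-B^2}$.

Let $z$ be ordinary and let $z'$ be arbitrary. Put $\Delta_i=z^i-(z')^i-t^i_j$. Then
$$\Delta_i=\lambda_i\Bigl(\Lambda\bigl[c_i(z)-c_i(z')\bigr]+\bigl[e_i(z)-e_i(z')-y^i_j\bigr]\Bigr)+\Delta_{i+1}.$$
By (5.1) and (5.2), the second bracket has absolute value less than $\Lambda$, and $|\Delta_{i+1}|<\lambda_i$.

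List the two brackets for $i=1$, then those for $i=2$, and so on, ending with $\Delta_{\sigma+1}=z^{\sigma+1}-(z')^{\sigma+1}$. It follows that $\Delta_1=z-z'-t_j$ has the sign of the first nonzero entry of this list, and is zero if there is none.

The code of $z$ contains all the $e_i(z)$ and all the vectors $y^i$. These take $O(B^3\log R)=O(B^5)$ bits and determine every second bracket. It remains to consider the sequences
$$\kappa(z)=(c_1(z),\dots,c_\sigma(z),z^{\sigma+1}).$$
We need the first position at which $\kappa(z)$ and $\kappa(z')$ differ, and which of them is larger there. For the second purpose we store the lexicographic rank of $\kappa(z)$.

For the first, form the tree of prefixes of these sequences. Number the children of each node $1,2,\dots$ by decreasing number of leaves below them. Child number $\nu$ has at most a fraction $1/\nu$ of the leaves of its parent. So the child numbers along any root-to-leaf path have product at most $m$, and they can be written with delimiters in $O(\log m+B)$ bits. Comparing two such lists gives the first position of difference.

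Finally, each code contains the rank of $z$ in $Z$ and a bit saying whether $z$ is ordinary. If $z$ is not ordinary, its code also contains, for every $j$, the position of $z-t_j$ among the elements of $Z$ and the gaps they leave. This takes $O(B\log m)$ bits and answers the query directly. ∎

The next theorem is no harder for networks of bounded tree-width, so we state it for them. Trees have tree-width one.

**Theorem 5.2.** Fix $w$. Let $p_1,\dots,p_n$ be nodes of a connected undirected network of tree-width at most $w$, with fixed positive arc lengths and shortest-path distance $d$. Let $r_1,\dots,r_n$ be reals. There are deterministic labels of $O(\log^2n/\log\log n)$ bits from which a decoder, depending only on $n$ and $w$, decides for $u\ne v$ whether
$$d(p_u,p_v)\le r_u+r_v. \tag{5.3}$$

*Proof.* Assume that $n$ is large. Put $\beta=\lfloor(\log n)^{1/10}\rfloor$ and $B=(2\beta(w+1))^2$, so that $B^5=O(\log n)$. Take a rooted tree decomposition with bags of size at most $w+1$, and assign each index $u$ to a bag containing $p_u$. We split the indices into smaller and smaller groups, starting from a single group.

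To split a group $U$ with $|U|\ge 2$, repeatedly select a lowest bag whose subtree holds more than $|U|/\beta$ unremoved members of $U$, and remove those members. Fewer than $\beta$ bags are selected. Select also their pairwise lowest common ancestors. There are now fewer than $2\beta$ selected bags. Each component of the rest of the decomposition tree holds at most $|U|/\beta$ members and is adjacent to at most two selected bags.

The members in one component form a new group. Their *portals* are the nodes in the adjacent selected bags. A member assigned to a selected bag forms a group by itself, and its portals are the nodes in that bag.

Let $u,v\in U$ fall into different new groups. The path between their bags in the decomposition contains a selected bag. A shortest path from $p_u$ to $p_v$ meets the first such bag in a node $x$, and from $x$ onwards it meets the last such bag in a node $y$. Hence (5.3) holds if and only if there are a portal $x$ of $u$ and a portal $y$ of $v$ with
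$$\bigl(r_u-d(p_u,x)\bigr)-\bigl(d(p_v,y)-r_v\bigr)-d(x,y)\ge0. \tag{5.4}$$

The group $U$ has fewer than $\sqrt B$ portals altogether. Number them, and let $t\in\mathbb R^B$ list their pairwise distances, padded with zeros. Apply Lemma 5.1 to $t$ and to the set of numbers $\pm(r_u-d(p_u,x))$, where $u\in U$ and $x$ is a portal of $u$. We may take $m=4(w+1)n$.

In this round $u$ records the name of its new group, the numbers of its portals, and its at most $4(w+1)$ codes. After $\lceil\log n/\log\beta\rceil=O(\log n/\log\log n)$ rounds, all groups are singletons. The decoder finds the first round in which the group names differ and evaluates (5.4). Its answer is correct for every outcome of the random choices.

We must still bound the length. Call a round *bad* for $u$ if one of its codes in that round is not of the shorter kind in Lemma 5.1(b). A bad round costs $O(B\log n)$ bits, and any other round costs $O(\log n)$ bits.

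The groups do not depend on the random choices. With independent choices in different rounds, the rounds are therefore bad for $u$ independently, each with probability at most $4(w+1)2^{-B^2}\le2^{-B^2/2}$. There are at most $\log n$ rounds, and hence at most $n$ sets of rounds. So $u$ has $\lceil6\log n/B^2\rceil$ or more bad rounds with probability at most $n\cdot n^{-3}$.

Fix an outcome in which this happens for no $u$. The bad rounds then add $O(\log^2n/B)$ bits to each label, which is within the stated bound. ∎

Theorem 5.2 covers intersection graphs of balls. To allow a restricted set $S$ of supply points, we show that one supply point per demand point is enough. Root the static tree $T$, and let $s(v)$ be a point of $S(p_v,r_v)$ nearest to the root.

**Lemma 5.3.** In a static neighborhood graph, $u$ and $v$ are adjacent if and only if $d(s(v),p_u)\le r_u$ or $d(s(u),p_v)\le r_v$.

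*Proof.* Either inequality exhibits a common supply point. Conversely, let $s$ be a common supply point, and let $z$ be the lowest common ancestor of $p_u$ and $p_v$. Put $\rho_u=r_u-d(p_u,z)$ and $\rho_v=r_v-d(p_v,z)$, and assume that $\rho_u\ge\rho_v$. The node $z$ lies on the path from $s$ to $p_u$ or on the path from $s$ to $p_v$. Thus $d(s,z)\le\rho_u$.

If $s(v)$ lies in the subtree rooted at $z$, then $d(s(v),z)\le d(s,z)$, because $s(v)$ is no farther from the root than $s$ is. Otherwise the path from $s(v)$ to $p_v$ passes through $z$, and $d(s(v),z)\le\rho_v$.

In both cases $d(s(v),z)\le\rho_u$, and so $d(s(v),p_u)\le r_u$. ∎

**Theorem 5.4.** Static neighborhood graphs have deterministic labels of $O(\log^2n/\log\log n)$ bits.

*Proof.* Apply Theorem 5.2 to the $2n$ pairs $(p_v,r_v)$ and $(s(v),0)$. Give $v$ both of its labels, and decode by Lemma 5.3. ∎

This proves statement II.

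## 6. Separating Mutually Obnoxious Facilities

The dual problem treated in [5] asks for facilities that are pairwise at least a distance $\lambda$ apart. Its basic question is whether two candidate sites are too close to each other.

**Corollary 6.1.** Fix $w$. Let $n$ sites be given in a connected undirected network of tree-width at most $w$ with fixed arc lengths, and let $\lambda$ be known when the labels are assigned. Then labels of $O(\log^2n/\log\log n)$ bits suffice to decide whether two sites are at distance less than $\lambda$. The same holds with "at most" in place of "less than".

*Proof.* For "at most", take $r_u=\lambda/2$ in Theorem 5.2. For "less than", first decrease $\lambda$ slightly, which is possible because there are finitely many distances. ∎

Freedman et al. [7] consider trees with $n$ nodes and unit arcs, and labels that must also report the distance whenever it is at most $\lambda$. For $\lambda=n^{c}$ with fixed $0<c<1$, their lower bound is $\Omega(\log^2n)$ bits. By Corollary 6.1, deciding whether two facilities are too close takes asymptotically fewer bits than reporting how close they are.

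## References

1. Babai, L., A. Gál, P.G. Kimmel and S.V. Lokam. "Communication Complexity of Simultaneous Messages," SIAM J. Comput., 33 (2003), 137-166.
2. Belmonte, R. and M. Vatshelle. "Graph Classes with Structured Neighborhoods and Algorithmic Applications," Theoret. Comput. Sci., 511 (2013), 54-65.
3. Bonnet, É., J. Duron, J. Sylvester, V. Zamaraev and M. Zhukovskii. "Tight Bounds on Adjacency Labels for Monotone Graph Classes," arXiv:2310.20522.
4. Brandstädt, A., C. Hundt, F. Mancini and P. Wagner. "Rooted Directed Path Graphs Are Leaf Powers," Discrete Math., 310 (2010), 897-910.
5. Chandrasekaran, R. and A. Tamir. "Polynomially Bounded Algorithms for Locating p-Centers on a Tree," Discussion Paper No. 358, Northwestern University, 1978.
6. Frank, A. and É. Tardos. "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," Combinatorica, 7 (1987), 49-65.
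7. Freedman, O., P. Gawrychowski, P.K. Nicholson and O. Weimann. "Optimal Distance Labeling Schemes for Trees," arXiv:1608.00212.
8. Gavoille, C., D. Peleg, S. Pérennes and R. Raz. "Distance Labeling in Graphs," J. Algorithms, 53 (2004), 85-112.
9. Halton, J.H. "On the Efficiency of Certain Quasi-Random Sequences of Points in Evaluating Multi-Dimensional Integrals," Numer. Math., 2 (1960), 84-90.
10. Hatami, H. and P. Hatami. "The Implicit Graph Conjecture Is False," arXiv:2111.13198.
11. Jaffke, L., O. Kwon, T.J.F. Strømme and J.A. Telle. "Mim-Width III. Graph Powers and Generalized Distance Domination Problems," Theoret. Comput. Sci., 796 (2019), 216-236.
12. Kannan, S., M. Naor and S. Rudich. "Implicit Representation of Graphs," SIAM J. Discrete Math., 5 (1992), 596-603.
13. Peleg, D. "Proximity-Preserving Labeling Schemes," J. Graph Theory, 33 (2000), 167-176.
14. Spinrad, J.P. Efficient Graph Representations, Fields Institute Monographs 19, American Mathematical Society, 2003.
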